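# On pole shifting under persistent excitation of bounded variation: two states per input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $\dot x=Ax+\alpha(t)Bu$, where $x\in\mathbf R^n$, the pair $(A,B)$ is controllable and $B$ has rank $m$. The unknown signal $\alpha$ takes values in $[0,1]$ and, on each time interval of length $T$, has integral at least $\mu$ and total variation at most $V$. We prove that constant linear feedbacks achieve arbitrary rates of convergence for all $T\ge\mu>0$ and $V>0$ if and only if $n\le 2m$. When all eigenvalues of $A$ have positive real part, the same inequality characterizes stabilizability by such feedbacks for all $T,\mu,V$. For $n>2m$ we bound the critical value of $\mu/T$ from both sides and show that its distance from one is of order $m/n$. Sufficiency covers Lipschitz signals, while necessity is proved with piecewise constant ones.

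## 1 Introduction

This paper pursues the study, begun in [3, 5], of linear control systems whose input is multiplied by a persistently exciting (PE) signal. They are written
$$\dot x=Ax+\alpha(t)Bu,\qquad x\in\mathbf R^n,\tag{1}$$
where $\alpha$ is a measurable function with values in $[0,1]$ such that
$$\int_t^{t+T}\alpha(s)\,ds\ge\mu\qquad\text{for all }t\ge0.\tag{2}$$
One may think of $\alpha$ as the efficiency of the actuators. It is unknown and may vanish, and only its mean over a window of length $T$ is guaranteed. We look for a constant feedback $u=-Kx$ imposing a prescribed rate of convergence for all admissible signals. If every rate can be imposed, the system is said to have the *pole-shifting property*. For $\alpha\equiv1$ this is equivalent to the controllability of $(A,B)$.

Let us summarize what is known. Chaillet, Chitour, Loría and Sigalotti [3] stabilized (1) for neutrally stable $A$ and for the double integrator. Chitour and Sigalotti [5] treated single-input systems. They obtained stabilization when the spectrum of $A$ lies in the closed left half-plane, and pole shifting when $\mu/T$ is close to one. They also showed that pole shifting fails for $n=2$ and $\mu/T$ small, by means of signals that switch faster and faster as the gain grows. This led them to ask which restrictions on the signals restore pole shifting for *every* ratio $\mu/T$, and to conjecture that a Lipschitz bound does so [5, Open problem 5].

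Mazanti, Chitour and Sigalotti [8] proved the conjecture for $n=2$, and theirs is the closest earlier result. Chitour, Colonius and Sigalotti [4] related the maximal rates of convergence and divergence in any dimension, and left pole shifting open for $n\ge3$ and for several inputs. Arbitrary rates have also been obtained in other settings: almost surely, for random on-off signals [6], and by time-varying feedbacks, when the signal is smooth and known to the controller [9].

We consider here the PE signals whose total variation on each window is at most $V$. These classes include Lipschitz signals and piecewise constant signals with a dwell time or an average dwell time. Let $(A,B)$ be controllable and let $m=\operatorname{rank}B$. Our first result (Theorem 5.1) is that the pole-shifting property holds for all $T,\mu,V$ if and only if
$$n\le 2m.$$
Neither the spectrum of $A$ nor the controllability indices enter the criterion. For instance, the triple integrator does not have the property, but it acquires it when an unrelated scalar integrator, with its own input and the same signal, is placed next to it. If all eigenvalues of $A$ have positive real part, then $n\le 2m$ is already necessary for the existence of stabilizing gains for all $T,\mu,V$.

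Our second result (Theorem 5.2) concerns controllable pairs with $n>2m$. Set
$$\varphi(\theta)=\frac{1-\sin\pi\theta}{1+\sin\pi\theta},\qquad 0\le\theta\le\tfrac12 .$$
The critical value of $\mu/T$, above which pole shifting holds for all $V$, lies between $\varphi(m/n)$ and $\varphi\big(1/(2\lceil n/m\rceil-2)\big)$. The lower bound applies a fortiori to the class of all measurable PE signals. We do not prove that it applies to Lipschitz signals alone.

A few words on the proofs are in order. Both results rest on the root locus of $A-aBK$, $a\in[0,1]$. For sufficiency, we choose $K$ so that the root locus behaves as if the states were shared evenly among the inputs, whatever the controllability indices. A high-gain dilation, as in [5], and the usual freezing argument for slowly varying systems (see [7]) then conclude.

For necessity, a multivariable form of the classical angle condition shows that, if $n>2m$, fast decay at $a=1$ forces comparably fast growth at some other value of $a$. The main difficulty is to produce a bad signal from this fact, because $T$ and $V$ are fixed *before* $K$. The gain may involve arbitrarily separated time scales, and the growing mode may be almost decoupled from the modes that survive when $\alpha=1$. We show that either a bad signal exists, or the closed loop can be replaced by a block diagonal one without increasing the rank of the feedback. An induction on the dimension follows. No bound on $\|K\|$ is used.

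Section 2 contains the definitions and some lemmas on matrices. Fast feedbacks are constructed in Section 3, and the obstruction is proved in Section 4. The two are combined in Section 5. Section 6 lists some open questions.

## 2 Notations and definitions

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For $X\in M_n(\mathbf C)$, we denote by $\sigma(X)$ its spectrum, by $r(X)$ its spectral radius, and by $\chi(X)$ the largest real part of its eigenvalues. A *window* is an interval $[t,t+T]$ with $t\ge0$.

**Definition 2.1 (classes of signals).** Let $T\ge\mu>0$, $V>0$ and $N\in\mathbf N$. The set of measurable $\alpha:\mathbf R_{\ge0}\to[0,1]$ satisfying (2) is denoted by $\mathcal G(T,\mu)$. We let $\mathcal V(T,\mu,V)$ be the set of its elements with total variation at most $V$ on every window. We let $\mathcal P(T,\mu,N)$ be the set of its elements that are periodic, right-continuous and piecewise constant, with at most $N$ jumps in every window.

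Thus $\mathcal P(T,\mu,N)\subset\mathcal V(T,\mu,N)$. Given square matrices $A,M$, let $\lambda^+(\alpha,A,M)$ be the maximal Lyapunov exponent of $\dot x=(A-\alpha(t)M)x$.

**Definition 2.2 (stabilizers and rates).** A gain $K$ is a *$(T,\mu,V)$-stabilizer* if $\dot x=(A-\alpha BK)x$ is exponentially stable, uniformly in $\alpha\in\mathcal V(T,\mu,V)$. The *maximal rate of convergence* is
$$\mathrm{RC}(A,B,T,\mu,V)=\sup_K\ \inf_{\alpha\in\mathcal V(T,\mu,V)}\big(-\lambda^+(\alpha,A,BK)\big).$$
The *critical ratio* $\rho_c(A,B,T)$ is the infimum of the $\rho\in(0,1]$ such that $\mathrm{RC}(A,B,T,\rho T,V)=+\infty$ for all $V>0$.

The first lemma is the familiar fact that a controllable pair looks like its Brunovsky form at high gain.

**Lemma 2.3.** *Let $(A,B)$ be controllable and $m=\operatorname{rank}B$. There exist a basis $b_1,\dots,b_m$ of $\operatorname{Im}B$ and integers $d_1,\dots,d_m\ge0$ with sum $n-m$ such that, for $\gamma\ge1$, the vectors $v_{ij}=\gamma^{-i}A^ib_j$, $0\le i\le d_j$, form a basis of $\mathbf R^n$. In this basis $A$ has matrix $\gamma(J+O(1/\gamma))$, where $Jv_{ij}=v_{i+1,j}$ for $i<d_j$ and $Jv_{d_j,j}=0$.*

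*Proof.* Let $R_0=\{0\}$ and $R_i=\operatorname{Im}B+\dots+A^{i-1}\operatorname{Im}B$. The spaces $W_i=\{b\in\operatorname{Im}B: A^ib\in R_i\}$ increase from $\{0\}$ to $\operatorname{Im}B$. Choose a basis $(b_j)$ adapted to this filtration, and let $d_j$ be the largest $i$ with $b_j\notin W_i$.

The map $A^i$ induces an isomorphism from $\operatorname{Im}B/W_i$ onto $R_{i+1}/R_i$. Hence the $v_{ij}$ with $i<l$ form a basis of $R_l$, for every $l$. Finally, $A^{d_j+1}b_j\in R_{d_j+1}$, so the coordinates of $\gamma^{-1}Av_{d_j,j}$ are $O(1/\gamma)$. ∎

We denote by $B_0$ the $n\times m$ matrix whose columns are the coordinates of $v_{01},\dots,v_{0m}$. The matrices $J$ and $B_0$ do not depend on $\gamma$.

We shall use the classical estimate
$$\operatorname{dist}(z,\sigma(X))\le(\|X\|+\|X'\|)^{1-1/n}\,\|X-X'\|^{1/n},\qquad z\in\sigma(X').\tag{3}$$
It follows by writing $|\det(z-X)|$ as a product of singular values, the smallest of which is at most $\|X-X'\|$.

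For a compact set $\Sigma\subset M_n(\mathbf C)$, let $\Sigma^i$ be the set of products of $i$ of its elements. The joint spectral radius of $\Sigma$ is $\hat r(\Sigma)=\lim_i\max_{X\in\Sigma^i}\|X\|^{1/i}$. Point 1 below follows from [1, Lemma 3 and Proposition 4], and point 2 is Bochi's inequality [1, Theorem B].

**Lemma 2.4.** *There exist $C_n>1$ and $i_n\in\mathbf N$, depending only on $n$, such that for every compact $\Sigma\subset M_n(\mathbf C)$ with $\hat r(\Sigma)>0$:*

1. *some invertible $P$ satisfies $\|PSP^{-1}\|\le C_n\hat r(\Sigma)$ for all $S\in\Sigma$;*
2. *some $X\in\Sigma^i$, with $1\le i\le i_n$, satisfies $r(X)\ge(\hat r(\Sigma)/C_n)^i$.*

We also need a quantitative form of Burnside's theorem.

**Lemma 2.5.** *For $n\ge2$ there exist $C,\kappa>0$ with the following property. Let $\Sigma\subset M_n(\mathbf C)$ be a compact set containing $\mathrm{Id}$, with $\|S\|\le Q$ on $\Sigma$. Assume that $X,Y\ne0$ satisfy*
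$$|\operatorname{Tr}(XuYv)|\le\eta\,\|X\|\,\|Y\|\qquad\text{for all }u,v\in\Sigma^{n^2}.$$
*Then there is an orthogonal projection $\Pi\ne0,\mathrm{Id}$ such that $\|(\mathrm{Id}-\Pi)S\Pi\|\le CQ\eta^\kappa$ for all $S\in\Sigma$.*

*Proof.* For an $n^2$-tuple $(S_i)$ of matrices of norm at most one, set
$$f_1=\min_{\|X\|=\|Y\|=1}\ \max_{u,v}|\operatorname{Tr}(XuYv)|,\qquad f_2=\min_{\Pi\ne0,\mathrm{Id}}\ \max_i\|(\mathrm{Id}-\Pi)S_i\Pi\|.$$
Here $u,v$ range over the products of at most $n^2$ factors $S_i$, including the empty product. These products span the unital algebra generated by the $S_i$. If $f_2>0$, that algebra is $M_n(\mathbf C)$ by Burnside's theorem, and so $f_1>0$.

Thus $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does. Under these hypotheses the Łojasiewicz inequality [2, Corollary 2.6.7] gives $f_2\le Cf_1^\kappa$ for some $C,\kappa>0$.

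Among the bases of $\operatorname{span}\Sigma$ contained in $\Sigma$, choose one whose determinant has maximal modulus. By Cramer's rule, each $S\in\Sigma$ has coordinates of modulus at most one in this basis. Divide the basis by $Q\ge1$ and repeat elements to obtain an $n^2$-tuple. For this tuple $f_1\le\eta$, and the conclusion follows. ∎

## 3 Arbitrary rates of convergence

Let us start with the example mentioned in the introduction, namely $y^{(3)}=\alpha u_1$, $\dot z=\alpha u_2$. Take
$$u_1=-(\ddot y+2\dot y+z),\qquad u_2=y-z.$$
For $\alpha\equiv a$, the characteristic polynomial of the closed loop is $(s^2+as+a)^2$. So chains of lengths three and one can have the root locus of two double integrators. The next lemma performs such a redistribution in general.

Throughout the section, $(A,B)$ is controllable, $m=\operatorname{rank}B$, and
$$k=\max(2,\lceil n/m\rceil).$$
Let $e_1\ge\dots\ge e_m\ge0$ be the integers with sum $n-m$ and $e_1-e_m\le1$. Notice that $e_1\le k-1$.

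**Lemma 3.1.** *Given $\beta_1,\dots,\beta_m>0$, set $f_i(s)=\beta_i s^{-1}(1+1/s)^{e_i}$. There exists a real matrix $K_0$ such that, for all $a$ and all $s\neq0$,*
$$\det(s-J+aB_0K_0)=s^n\Big(1+\sum_{i=1}^m a^if_1(s)\cdots f_i(s)\Big).\tag{4}$$

*Proof.* We first order the chains so that
$$0\le\Delta_i\le d_1\quad(1\le i\le m),\qquad\text{where }\Delta_i=\sum_{j\le i}(d_j-e_j).\tag{5}$$
Take for $d_1$ the largest of the $d_j$. Then $d_1\ge e_1$, so (5) holds for $i=1$. Assume that $d_1,\dots,d_i$ have been chosen, with $i<m$. The remaining integers have sum $\sum_{j>i}e_j-\Delta_i$.

If $\Delta_i\ge e_{i+1}$, let $d_{i+1}$ be the smallest of them. Then $d_{i+1}\le e_{i+1}$, whence $0\le\Delta_{i+1}\le\Delta_i$.

If $\Delta_i<e_{i+1}$, let $d_{i+1}$ be the largest of them. Then $\Delta_{i+1}<d_1$, and
$$(m-i)(d_{i+1}+\Delta_i)\ge\sum_{j>i}e_j>(m-i)(e_{i+1}-1)$$
gives $\Delta_{i+1}\ge0$. This proves (5).

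Write $w=1+1/s$. The $j$-th column of $(s-J)^{-1}B_0$ is $\sum_{i\le d_j}s^{-i-1}v_{ij}$. Hence the entries of the $j$-th column of $L(s)=K_0(s-J)^{-1}B_0$ can be prescribed arbitrarily in the form $s^{-1}p(w)$, with $p$ a real polynomial of degree at most $d_j$. By (5) we may take
$$L_{i1}=\beta_1\cdots\beta_i\,s^{-1}w^{d_1-\Delta_i}\quad(i\le m),\qquad L_{i,i+1}=-s^{-1}w^{d_{i+1}}\quad(i<m),$$
and all other entries equal to zero. Expansion along the first column yields
$$\det(\mathrm{Id}+aL)=1+\sum_{i=1}^m a^i\beta_1\cdots\beta_i\,s^{-i}w^{d_1+\dots+d_i-\Delta_i}.$$
Since $\det(s-J+aB_0K_0)=s^n\det(\mathrm{Id}+aL)$, this is (4). ∎

**Lemma 3.2.** *If $\varphi(1/(2k-2))<\rho_1<1$, there exist a real matrix $K_0$ and $c>0$ such that*
$$\chi(J-aB_0K_0)<c(\rho_1-a)\qquad\text{for all }a\in[0,1].$$

*Proof.* Define $x_0\ge0$ by $1/(2x_0+1)=\sin(\pi/(2k-2))$ and put $c=1+x_0$. The lower bound on $\rho_1$ reads $c\rho_1>x_0$, or equivalently $c(\rho_1-1)>-1$. It is therefore enough to find, for every $\varepsilon\in(0,1)$, a gain such that
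$$\chi(J-aB_0K_0)\le\begin{cases}x_0+\varepsilon&\text{for }a\in[0,1],\\-1+\varepsilon&\text{for }a\in[\varepsilon,1].\end{cases}\tag{6}$$
Set $x=x_0+\varepsilon$ and fix $\delta\in(0,\pi/4)$ with
$$\frac\pi2+(k-1)\arcsin\frac1{2x+1}<\pi-\delta.\tag{7}$$
Apply Lemma 3.1 with $\beta_i=G(\varepsilon\zeta^2/2)^i$, where $\zeta\in(0,1)$ and $G>0$ will be chosen in this order.

The case $a=0$ is trivial. Let $a>0$ and let $s$ be an eigenvalue with $\Re s\ge-1+\varepsilon$. The polynomial (4) has constant term $a^m\beta_1\cdots\beta_m$, so $s\ne0$. Moreover $|1+1/s|\ge\varepsilon/2$. The nonzero numbers $y_i=af_i(s)$ thus satisfy
$$|y_{i+1}|\le\zeta^2|y_i|,\qquad 1+y_1+y_1y_2+\dots+y_1\cdots y_m=0.$$
Let $p$ minimize $\big|\log|y_p|\big|$. Then $|y_i|\ge1/\zeta$ for $i<p$ and $|y_i|\le\zeta$ for $i>p$. Dividing the equation by $y_1\cdots y_{p-1}$, we obtain
$$|1+y_p|\le m\zeta\max(1,|y_p|).$$
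Fix $\zeta$, depending only on $m$ and $\delta$, so small that this implies
$$|y_p|\le2,\qquad|\operatorname{Arg}y_p|\ge\pi-\delta.\tag{8}$$

If $\Re s\ge x$, then $1+1/s$ belongs to the disc with diameter $[1,1+1/x]$. Its argument is then at most $\arcsin(1/(2x+1))$ in modulus, and (7) contradicts (8). This proves the first line of (6).

There is $R>0$, depending only on $k$, such that $|\operatorname{Arg}f_i(s)|\le3\pi/4$ whenever $\Re s\ge-1$ and $|s|\ge R$. So (8) forces $|s|<R$. If $a\ge\varepsilon$, it follows that $|y_p|\ge\varepsilon\beta_m(\varepsilon/2)^{k-1}/R$. For $G$ large this contradicts (8), which proves the second line of (6). ∎

**Theorem 3.3.** *Let $(A,B)$ be controllable and $\varphi(1/(2k-2))<\rho\le1$. For all $T,V,\lambda>0$ there exist $K$ and $C$ such that every solution of $\dot x=(A-\alpha BK)x$, with $\alpha\in\mathcal V(T,\rho T,V)$, satisfies*
$$\|x(t)\|\le Ce^{-\lambda(t-t_0)}\|x(t_0)\|,\qquad t\ge t_0\ge0.$$
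*In particular, if $n\le2m$, this holds for every $\rho\in(0,1]$.*

*Proof.* Apply Lemma 3.2 with some $\rho_1<\rho$. The matrices
$$F(a)=J-aB_0K_0+c(a-\rho_1)\mathrm{Id},\qquad a\in[0,1],$$
are Hurwitz. Work in the basis of Lemma 2.3 and choose $K$ with $BK=\gamma B_0K_0$. The function $y(t)=\exp\big(\gamma c\int_{t_0}^t(\alpha-\rho_1)\big)x(t)$ solves
$$\dot y=\gamma\big(F(\alpha(t))+O(1/\gamma)\big)y.$$

Let $P(a)$ solve $F(a)^TP(a)+P(a)F(a)=-\mathrm{Id}$. It is positive definite and continuous in $a$. By compactness, there is $\delta>0$ such that, for $\gamma$ large, $y^TP(a)y$ is non-increasing as long as $|\alpha(t)-a|\le\delta$. On an interval where the oscillation of $\alpha$ is at most $\delta$, the norm of $y$ is therefore multiplied by at most a constant $C_0\ge1$ independent of $\gamma$.

Consider the variation of $\alpha$ on $[t_0,t]$ as a non-decreasing function of $t$. The preimages of the intervals $[l\delta,(l+1)\delta)$ cut $[t_0,t_0+T]$ into at most $1+V/\delta$ intervals of the above kind. Hence
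$$\|x(t_0+T)\|\le C_0^{1+V/\delta}\,e^{-\gamma c(\rho-\rho_1)T}\,\|x(t_0)\|.\tag{9}$$
It suffices to take $\gamma$ large and to iterate (9). If $n\le2m$, then $k=2$ and $\varphi(1/2)=0$. ∎

**Remark 3.4.** An $L$-Lipschitz signal has variation at most $LT$ on a window. Theorem 3.3 thus extends the planar result of [8] to all controllable pairs with $n\le2m$. The proof applies equally to PE signals with any prescribed modulus of continuity. It also gives arbitrary rates of divergence: apply (9) to $(-A,B)$ and to the signal read backwards on each window, and change the sign of the gain.

## 4 Finite maximal rate of convergence for more than two states per input

The aim of this section is the following theorem, in which $M$ stands for $BK$.

**Theorem 4.1.** *Let $m\ge1$ and $n>2m$.*

1. *For every $\rho\in(0,\varphi(m/n))$ there exists $N\in\mathbf N$, depending only on $n,m,\rho$, with the following property. For all $T>0$ and $A,M\in M_n(\mathbf R)$ with $\operatorname{rank}M\le m$, some $\alpha\in\mathcal P(T,\rho T,N)$ satisfies*
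$$\lambda^+(\alpha,A,M)\ge-N\big(1/T+r(A)\big).$$
2. *Assume that all eigenvalues of $A\in M_n(\mathbf R)$ have positive real part. Then there exist $T\ge\mu>0$ and $N\in\mathbf N$ such that, for every $M\in M_n(\mathbf R)$ of rank at most $m$, some $\alpha\in\mathcal P(T,\mu,N)$ satisfies $\lambda^+(\alpha,A,M)>0$.*

The induction requires complex matrices. For $A,M\in M_n(\mathbf C)$ we write
$$E(t,a)=e^{t(A-aM)},\qquad g=\max_{a\in[0,1]}\chi(A-aM),\qquad\ell=-\chi(A-M).$$

### 4.1 Constant signals

**Lemma 4.2.** *Let $0<\theta<1/2$ and $0<\rho'<\varphi(\theta)$. There exists $\varepsilon>0$ such that every complex pair $(A,M)$, of any size $n$, with $\operatorname{rank}M\le\theta n$, $\ell>0$ and $r(A)\le\varepsilon\ell$, satisfies*
$$(1-\rho')g\ge\rho'\ell.\tag{10}$$

*Proof.* By scaling, let $\ell=1$. Set $x=\rho'/(1-\rho')$, so that $1/(2x+1)>\sin\pi\theta$. Assume by contradiction that $g<x$.

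For $\Re s\ge x$, let $L(s)=(s-A)^{-1}M$. The matrix $\mathrm{Id}+aL(s)$ is invertible for all $a\in[0,1]$, so the eigenvalues $l_i(s)$ of $L(s)$ avoid $(-\infty,-1]$. Consequently
$$H(s)=\sum_i\operatorname{Arg}(1+l_i(s))$$
is a continuous argument of $\det(\mathrm{Id}+L(s))$, vanishing at $+\infty$. At most $\theta n$ of the $l_i(s)$ are nonzero, whence $|H|\le\pi\theta n$.

Let $p_i$ and $q_i$ be the eigenvalues of $A$ and of $A-M$. Since $\det(\mathrm{Id}+L(s))=\prod_i(s-q_i)/(s-p_i)$, we also have
$$H(s)=\sum_{i=1}^n\big(\operatorname{Arg}(s-q_i)-\operatorname{Arg}(s-p_i)\big).$$
Put $y=\sqrt{x(x+1)}$ and $s_\pm=x\pm\mathrm iy$. For $\Re p<x$, let $\Theta(p)$ be the angle under which the segment $[s_-,s_+]$ is seen from $p$. Then
$$\sum_{i=1}^n\big(\Theta(p_i)-\Theta(q_i)\big)=H(s_-)-H(s_+)\le2\pi\theta n.\tag{11}$$
On the half-plane $\Re q\le-1$, the angle $\Theta(q)$ is maximal at $q=-1$. Moreover,
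$$\Theta(0)-\Theta(-1)=2\arctan\frac yx-2\arctan\frac y{x+1}=2\arcsin\frac1{2x+1}>2\pi\theta.$$
If $\varepsilon$ is small enough in terms of $\theta$ and $\rho'$, each term on the left of (11) exceeds $2\pi\theta$, a contradiction. ∎

### 4.2 Almost decoupled systems

We show next that a system whose flow is almost block diagonal can be replaced by a block diagonal system, without increasing the rank of $M$. The estimates must not involve $\|M\|$, so we cannot simply erase the off-diagonal blocks of $M$.

**Lemma 4.3.** *For every $n$ there exists $p\ge1$ such that the following holds for all $Q\ge2$ and $0<\eta\le Q^{-p}$. Let $A,M\in M_n(\mathbf C)$, with $r(A)\le Q$ and $M$ singular, and let $\Pi$ be an orthogonal projection. Assume that*
$$\|E(t,a)\|\le Q,\qquad\|[\Pi,E(t,a)]\|\le\eta\qquad(0\le t\le1/Q,\ 0\le a\le1).$$
*Then $\|A\|\le Q^p$, and there exist $\tilde A,\tilde M$ commuting with $\Pi$ such that $\operatorname{rank}\tilde M\le\operatorname{rank}M$, $\|\tilde A-A\|\le Q^p\eta$ and*
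$$\|e^{t(\tilde A-a\tilde M)}-E(t,a)\|\le Q^p\eta\qquad(0\le t\le Q^{-p},\ 0\le a\le1).$$

*Proof.* We write $Q^{O(1)}$ for a power of $Q$ whose exponent depends only on $n$. The number $p$ is taken larger than all such exponents. The norm
$$\|X\|_*=\|X\|+\eta^{-1}\|[\Pi,X]\|$$
is submultiplicative, and $\|E(t,a)\|_*\le Q+1$ for $t\le1/Q$.

*Step 1: a functional calculus.* Suppose that a matrix $G$ satisfies $\|e^{-tG}\|_*\le Q^{O(1)}$ on an interval $[0,h]$ with $1/h\le Q^{O(1)}$. Then, for some $1\le\omega\le Q^{O(1)}$,
$$\|e^{-tG}\|_*\le Q^{O(1)}e^{(\omega-1)t}\qquad(t\ge0).$$
Let $z_1,\dots,z_n$ be the eigenvalues of $G$, and put $x_i=\Re z_i+\omega\ge1$. Let $\Omega$ be the union of the open discs of center $z_i$ and radius $x_i/2$. It lies in the half-plane $\Re z>-\omega$. We claim that every bounded holomorphic function $f$ on $\Omega$ satisfies
$$\|f(G)\|_*\le Q^{O(1)}\sup_\Omega|f|.\tag{12}$$

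We use the classical Newton expansion in the Blaschke factors $b_i(z)=(z-z_i)/(z-z_i+2x_i)$. Since $\Re(2x_i-z_i)=x_i+\omega$, the formula
$$b_i(G)=\mathrm{Id}-2x_i\int_0^\infty e^{-t(2x_i-z_i)}e^{-tG}\,dt$$
shows that $\|b_i(G)\|_*\le Q^{O(1)}$. Define holomorphic functions on $\Omega$ by $f_0=f$ and $f_i=(f_{i-1}-f_{i-1}(z_i))/b_i$. As $|b_i|\ge1/5$ on $\partial\Omega$, the maximum principle gives $\sup|f_i|\le10\sup|f_{i-1}|$. Now
$$f=\sum_{i=1}^nf_{i-1}(z_i)\,b_1\cdots b_{i-1}+f_n\,b_1\cdots b_n,$$
and the last term vanishes at $G$ by the Cayley–Hamilton theorem. This proves (12).

*Step 2: the matrix $A$.* Apply (12) to $G=-A$ and $f(z)=z$. Since $r(A)\le Q$, we get $\|A\|_*\le Q^{O(1)}$. We take for $\tilde A$ the block diagonal part of $A$ with respect to $\Pi$, so that $\|\tilde A-A\|\le Q^{O(1)}\eta$. Furthermore,
$$e^{-tM}=E(t,1)-\int_0^tE(t-s,1)\,A\,e^{-sM}\,ds.$$
Therefore $\|e^{-tM}\|_*\le2(Q+1)$ as long as $t\le1/Q$ and $t(Q+1)\|A\|_*\le1/2$. Step 1 thus applies to $G=M$, and from now on $\Omega$ and $\omega$ refer to this choice.

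*Step 3: the matrix $M$.* Let $\Omega_0,\Omega_1,\dots$ be the components of $\Omega$, with $0\in\Omega_0$. Pick an eigenvalue $\zeta_q\in\Omega_q$, with $\zeta_0=0$, and put $\xi_q=\Re\zeta_q+\omega$. If two of the discs forming $\Omega$ meet, the ratio of their radii lies in $[1/3,3]$. Hence the discs forming $\Omega_q$ have radius at least $3^{-n}\xi_q$, and $|z-\zeta_q|<D\xi_q$ on $\Omega_q$, where $D=n3^n$. Define
$$f(z)=3Dq+(z-\zeta_q)/\xi_q\quad\text{on }\Omega_q,\qquad Z=f(M).$$
The function $f$ is injective and bounded in terms of $n$. Its image contains the disc of radius $3^{-n}$ around each eigenvalue of $Z$. By (12), $\|Z\|_*\le Q^{O(1)}$. Since $f(z)/z$ is holomorphic, $\operatorname{rank}Z\le\operatorname{rank}M$.

The block diagonal part of $Z$ is within $Q^{O(1)}\eta$ of $Z$. So all its singular values, except the $\operatorname{rank}M$ largest ones, are at most $Q^{O(1)}\eta$. Replace these small singular values by zero, in a singular value decomposition performed block by block. We obtain $\tilde Z$ with
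$$[\Pi,\tilde Z]=0,\qquad\operatorname{rank}\tilde Z\le\operatorname{rank}M,\qquad\|\tilde Z-Z\|\le Q^{O(1)}\eta.$$

Let $\Gamma$ be the boundary of the union of the discs of radius $3^{-n}/2$ around the eigenvalues of $Z$. By Cramer's rule, the resolvent of $Z$ is bounded by $Q^{O(1)}$ on $\Gamma$. For $p$ large, $\Gamma$ encloses $\sigma(\tilde Z)$ by (3), and the resolvents of $Z$ and $\tilde Z$ differ by at most $Q^{O(1)}\eta$ on $\Gamma$.

Let $\psi=f^{-1}$, so that $M=\psi(Z)$, and set $\tilde M=\psi(\tilde Z)$. This matrix commutes with $\Pi$. Its rank is at most that of $\tilde Z$, because $\psi(0)=0$. Since $\Re\psi>-\omega$, the formula
$$e^{-t\tilde M}-e^{-tM}=\frac1{2\pi\mathrm i}\oint_\Gamma e^{-t\psi(z)}\big((z-\tilde Z)^{-1}-(z-Z)^{-1}\big)\,dz$$
gives $\|e^{-t\tilde M}-e^{-tM}\|\le Q^{O(1)}\eta$ for $0\le t\le1/\omega$.

*Step 4: the flow.* For $a\in[0,1]$,
$$E(t,a)=e^{-taM}+\int_0^te^{-(t-s)aM}A\,E(s,a)\,ds,$$
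and the analogous equation holds for $(\tilde A,\tilde M)$. On a suitable interval $[0,h']$ with $1/h'\le Q^{O(1)}$, both integral operators have norm at most $1/2$ for the uniform norm. The two operators differ by at most $Q^{O(1)}\eta$, and so do the two forcing terms. The same is then true of the solutions. ∎

### 4.3 From constant to persistently exciting signals

**Proposition 4.4.** *Let $0<\theta<1/2$ and $0<\rho<\rho'<1$. Let $\Lambda\subset\mathbf C$ be compact and let $U$ be a neighborhood of $\Lambda$. Assume that*

**(F)** *inequality (10) holds for every complex pair $(A,M)$, of any size $n$, with $\operatorname{rank}M\le\theta n$, $\sigma(A)\subset U$ and $\ell\ge1/2$.*

*Then there is no sequence of complex pairs $(A_j,M_j)$, of a fixed size $n$, and of numbers $\lambda_j\to+\infty$ such that*

**(H1)** *$\operatorname{rank}M_j\le\theta n$ and $\max_{z\in\sigma(A_j)}\operatorname{dist}(z/\lambda_j,\Lambda)\to0$,*

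*and $\lambda^+(\alpha,A_j,M_j)\le-\lambda_j$ for all $\alpha\in\mathcal P(1,\rho,j)$.*

*Proof.* Fix $\rho<\rho_0<\rho_1<\rho'$. A *word* $w$ is a finite list of *letters* $(t_i,a_i)\in\mathbf R_{\ge0}\times[0,1]$. Its duration is $|w|=\sum t_i$, its mean is $\sum t_ia_i/|w|$, and $E(w)$ is the time-ordered product of the $E(t_i,a_i)$.

Consider a word with at most $N$ letters, mean at least $\rho_0$, and $1/N\le|w|\le1-\rho/\rho_0$. Its periodic repetition belongs to $\mathcal P(1,\rho,N(N+1))$ and has maximal Lyapunov exponent $|w|^{-1}\log r(E(w))$. A sequence as in the statement therefore satisfies the following condition.

**(H2)** There exist $\tau,C>0$ such that, for each fixed $N$ and all $j$ large enough,
$$r(E_j(w))\le Ce^{-\lambda_j|w|}\tag{13}$$
for every word with at most $N$ letters, mean at least $\rho_0$, and $1/N\le|w|\le\tau$.

We prove that (H1) and (H2) are incompatible. Otherwise, take a sequence satisfying both, with $n$ minimal. We omit the index $j$. All statements below hold for $j$ large, and all constants are independent of $j$.

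*Step 1: choice of a scale.* Applying (13) to the letter $(\tau,1)$ gives $\ell\ge\lambda/2$. By (F), applied to $(A/\lambda,M/\lambda)$, inequality (10) holds. In particular $g>0$, $\ell=O(g)$ and $\lambda=O(g)$. Also $M\ne0$, since $g>0>\chi(A-M)$. Thus $n\ge3$ and $M$ is singular.

Choose $N=N_j\to\infty$ so slowly that $N\le\lambda$ and that (13) holds with this $N$. Put
$$\delta=N^{-1/2},\qquad\Sigma=\{E(t,a):0\le t\le\delta,\ 0\le a\le1\},$$
and define $c$ and $Q$ by
$$\hat r(\Sigma)=e^{c\delta},\qquad Q=e^{2c\delta}.$$
We have $c\ge g$. Hence $\lambda=O(c)$, and $c\delta$ is at least a positive multiple of $\sqrt\lambda$. Since $r(A)=O(\lambda)$ and $\delta\to0$, it follows that
$$Q\to\infty,\qquad Q\ge r(A),\qquad 1/Q\le\delta,\qquad Q=e^{o(c)}.\tag{14}$$
Conditions (H1) and (H2) are invariant under conjugation. By point 1 of Lemma 2.4 we may assume that $\|S\|\le Q/2$ on $\Sigma$.

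*Step 2: growth exceeds decay.* Let $t_1=(1-\rho_1)\tau/2$, $t_2=\rho_1\tau/2$ and $Y=E(t_2,1)$, so that $r(Y)=e^{-\ell t_2}$. We claim that there is a word of duration at most $t_1$, with $O(1/\delta)$ letters, whose matrix $X$ satisfies
$$r(X)\,r(Y)\ge e^{\varepsilon_1c}\tag{15}$$
for a constant $\varepsilon_1>0$.

A first candidate is a single letter $(t_1,a)$ with $\chi(A-aM)=g$. By (10) it gives
$$\log\big(r(X)r(Y)\big)=gt_1-\ell t_2\ge\frac\tau2\Big(1-\frac{\rho_1}{\rho'}\Big)g.$$
For the second candidate, point 2 of Lemma 2.4 provides an element of $\Sigma^i$, $i\le i_n$, with spectral radius at least $e^{c\delta i/2}$. Repeating the corresponding word $\lfloor t_1/(i\delta)\rfloor$ times gives
$$\log\big(r(X)r(Y)\big)\ge ct_1/3-C_1g$$
for a constant $C_1>0$. We use the second candidate if $C_1g\le ct_1/6$, and the first one otherwise. This proves (15).

*Step 3: an almost invariant splitting.* Let $u,v\in\Sigma^{n^2}$. Then $XuYv=E(w)$ for a word with $O(\sqrt N)$ letters, hence with at most $N$ letters. Its duration lies between $t_2$ and $\tau/2+2n^2\delta$, and it contains the letter $(t_2,1)$. Its mean is thus at least $\rho_0$. By (13) and (15),
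$$|\operatorname{Tr}(XuYv)|\le nC\le nCe^{-\varepsilon_1c}\,\|X\|\,\|Y\|.$$
Since $Q=e^{o(c)}$, Lemma 2.5 yields a constant $\varepsilon>0$ and an orthogonal projection $\Pi\ne0,\mathrm{Id}$ such that $\|(\mathrm{Id}-\Pi)S\Pi\|\le e^{-3\varepsilon c}$ on $\Sigma$.

Conjugate by $e^{-2\varepsilon c}\Pi+(\mathrm{Id}-\Pi)$. This multiplies the block just estimated by $e^{2\varepsilon c}$ and the opposite block by $e^{-2\varepsilon c}$. It leaves the diagonal blocks unchanged. In the new coordinates,
$$\|S\|\le Q,\qquad\|[\Pi,S]\|\le\eta:=e^{-\varepsilon c}\qquad(S\in\Sigma).$$
In particular,
$$\|E(t,a)\|\le Q^{1+t/\delta}=Qe^{2ct}\qquad(t\ge0,\ 0\le a\le1).\tag{16}$$

*Step 4: reduction of the dimension.* By (14), Lemma 4.3 applies. Let $(\tilde A,\tilde M)$ be the pair it provides and $\tilde E$ the corresponding flow. By (3), the eigenvalues of $\tilde A$ are within $o(1)$ of $\sigma(A)$. So $(\tilde A,\tilde M)$ satisfies (H1).

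Let us check (H2). Set $L=\lceil\tau Q^p\rceil$. For $t\le\tau$ we have $\tilde E(t/L,a)=E(t/L,a)+R$ with $\|R\|\le Q^p\eta$. Expand the $L$-th power, and bound each run of consecutive factors $E(t/L,a)$ by (16). This gives
$$\|\tilde E(t,a)-E(t,a)\|\le Qe^{2ct}\big((1+Q^{p+1}\eta)^L-1\big)\le e^{2ct-\varepsilon c+o(c)}.$$
Now fix $N'\in\mathbf N$ and $\tau'\in(0,\tau]$. Uniformly over the words with at most $N'$ letters and duration at most $\tau'$, we obtain
$$\|E(w)\|+\|\tilde E(w)\|\le e^{2c\tau'+o(c)},\qquad\|\tilde E(w)-E(w)\|\le e^{2c\tau'-\varepsilon c+o(c)}.$$
Hence, by (3),
$$r(\tilde E(w))\le r(E(w))+e^{2c\tau'-\varepsilon c/n+o(c)}.$$
As $\lambda=O(c)$, we can choose $\tau'$, independently of $N'$, so that the last term is at most $e^{-\lambda\tau'}$ for $j$ large. Thus $(\tilde A,\tilde M)$ satisfies (H2), with the constants $\tau'$ and $C+1$.

The pair $(\tilde A,\tilde M)$ is the direct sum of two pairs of smaller size. Both inherit (H2) and the spectral condition in (H1). Ranks and sizes add, so for one of the two pairs the rank of the second matrix is at most $\theta$ times its size. Along a subsequence this size is constant, which contradicts the minimality of $n$. ∎

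*Proof of Theorem 4.1.* Let $\theta=m/n$.

For point 1, a change of time scale reduces the claim to $T=1$. If it fails, then for each $j$ there is a pair $(A_j,M_j)$ with $\operatorname{rank}M_j\le m$ such that
$$\lambda^+(\alpha,A_j,M_j)\le-\lambda_j\quad\text{on }\mathcal P(1,\rho,j),\qquad\lambda_j=j(1+r(A_j)).$$
Condition (H1) holds with $\Lambda=\{0\}$. Pick $\rho'\in(\rho,\varphi(\theta))$. By Lemma 4.2, condition (F) holds with $U=\{|z|<\varepsilon/2\}$. This contradicts Proposition 4.4.

For point 2, choose $\nu>0$ smaller than the real parts of the eigenvalues of $A$, and set $\Lambda=\sigma(A-\nu\,\mathrm{Id})/\nu$. This set is contained in $U=\{\Re z>b,\ |z|<R\}$ for some $b,R>0$. Let $\varepsilon$ be given by Lemma 4.2 for the value $\varphi(\theta)/2$, and consider any pair as in (F). If $\ell\ge R/\varepsilon$, that lemma gives $g\ge\varphi(\theta)\ell/2$. Otherwise $g\ge b\ge b\varepsilon\ell/R$. So (F) holds for some $\rho'\in(0,1)$.

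Fix $\rho\in(0,\rho')$. If point 2 fails, then for each $j$ there is $M'_j$ of rank at most $m$ with $\lambda^+(\alpha,A,M'_j)\le0$ on $\mathcal P(j,\rho j,j)$. The sequence
$$A_j=j(A-\nu\,\mathrm{Id}),\qquad M_j=jM'_j,\qquad\lambda_j=j\nu$$
then contradicts Proposition 4.4. ∎

## 5 The pole-shifting criterion and its consequences

**Theorem 5.1.** *Let $(A,B)$ be a controllable pair with $n$ states, and let $m=\operatorname{rank}B$. The following are equivalent.*

- *(a) $n\le2m$.*
- *(b) $\mathrm{RC}(A,B,T,\mu,V)=+\infty$ for all $T\ge\mu>0$ and $V>0$.*

*If all eigenvalues of $A$ have positive real part, they are also equivalent to the following.*

- *(c) A $(T,\mu,V)$-stabilizer exists for all $T\ge\mu>0$ and $V>0$.*

*Proof.* By Theorem 3.3, (a) implies (b) and (c). Suppose that $n>2m$. Recall that $\operatorname{rank}BK\le m$ and that $\mathcal P(T,\mu,N)\subset\mathcal V(T,\mu,N)$. Point 1 of Theorem 4.1 excludes (b). Under the spectral assumption, point 2 excludes (c). ∎

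**Theorem 5.2.** *Let $(A,B)$ be controllable, with $m=\operatorname{rank}B$ and $n>2m$, and let $k=\lceil n/m\rceil$. For every $T>0$,*
$$\frac{1-\sin(\pi m/n)}{1+\sin(\pi m/n)}\ \le\ \rho_c(A,B,T)\ \le\ \frac{1-\sin(\pi/(2k-2))}{1+\sin(\pi/(2k-2))}.$$

*Proof.* The lower bound follows from point 1 of Theorem 4.1, and the upper bound from Theorem 3.3. ∎

For three states and one input, the critical ratio thus lies between $7-4\sqrt3\approx0.072$ and $3-2\sqrt2\approx0.172$. As $n/m\to\infty$ we get, uniformly in $A,B,T$,
$$(\pi+o(1))\,\frac mn\ \le\ 1-\rho_c(A,B,T)\ \le\ 2\pi\,\frac mn.$$

The criterion also gives the exact amount of memory that restores pole shifting, when the dynamics of the controller are multiplied by the same signal as the input.

**Corollary 5.3.** *Let $(A,B)$ be controllable and $m=\operatorname{rank}B$. Consider the compensators*
$$\dot z=\alpha(t)(Fz+Gx),\qquad u=-K_1x-K_2z,\qquad z\in\mathbf R^l,$$
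*with constant matrices. They achieve arbitrary rates of convergence of $(x,z)$ on every class $\mathcal V(T,\mu,V)$ if and only if $l\ge n-2m$.*

*Proof.* These compensators are the constant feedbacks for the controllable pair $(\operatorname{diag}(A,0),\operatorname{diag}(B,\mathrm{Id}_l))$. This pair has $n+l$ states and input rank $m+l$, and Theorem 5.1 applies. ∎

**Remark 5.4.** Since $\mathcal P(T,\mu,N)\subset\mathcal G(T,\mu)$, the maximal rate over all measurable PE signals is finite whenever $n>2m$ and $\mu/T<\varphi(m/n)$. For $m=1$ and $n\ge3$ this gives the statement conjectured in [5, Open problem 3]. It also shows that the constants $\rho_n^*$ of [5, Open problem 2] are at least $\varphi(1/n)$, and hence tend to one.

**Remark 5.5.** The intermediate values of the signal are essential in Theorem 4.1. If $\alpha$ takes only the values $0$ and $1$, the proof of Theorem 3.3 uses only that $F(0)$ and $F(1)$ are Hurwitz. For any $\rho_1\in(0,1)$, this is achieved by making $J-B_0K_0$ Hurwitz and taking $c$ small. So every controllable pair has the pole-shifting property for the on-off signals in $\mathcal V(T,\mu,V)$. Compare the comment on dwell times in [5, Open problem 5].

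## 6 Open problems

The results above leave several questions unanswered.

**Open problem 1.** Is $n\le2m$ still necessary for pole shifting in multi-input systems when only Lipschitz signals are allowed? The proof of Proposition 4.4 uses jumps to transfer the state from one mode to another. Replacing them by ramps would require estimates that are uniform in the gain.

**Open problem 2.** What is the exact value of $\rho_c(A,B,T)$ when $n>2m$? Both bounds in Theorem 5.2 depend only on $n/m$, and one may ask whether the same is true of $\rho_c$.

**Open problem 3.** Which controllable pairs admit a $(T,\mu,V)$-stabilizer for all $T,\mu,V$ when $A$ has both stable and unstable eigenvalues? The example of Section 3 indicates that the answer should involve more than the unstable part of the system, since an actuated stable state can serve as a compensator.
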